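# Exact Path Integration with Bounded Rates Forces Plane Waves in One-Layer Rectified RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent group-theoretic account of grid cells constructs a recurrent network that path integrates exactly on a finite navigation group, with tuning built from plane waves. We prove a converse in continuous space. Consider any network whose update is one layer of $H$ ReLU or squared-ReLU neurons, with bounded firing rates and a self-motion drive that is continuous at rest. If it integrates all sufficiently short steps exactly throughout Euclidean space, then its allocentric code is a sum of at most $2H$ plane waves, whose profiles we do not claim to be periodic. No symmetry of the weights, optimality principle or learning rule is assumed. If the network composes arbitrary movements with a bounded drive and finitely many headings, the waves can be taken periodic and the population lies on finitely many tori. With three or six planar headings, the frequencies then form finitely many hexagonal lattices. Finally, no such one-layer network, of any width, can encode position while integrating a continuous heading in $\mathrm{SE}(2)$ or $\mathrm{SE}(3)$. Two layers per update suffice for steps of bounded length.

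## 1 Introduction

An animal can keep track of where it is by accumulating its own movements. In mammals this ability is associated with grid cells, whose firing fields repeat across the environment (Hafting et al., 2005) and whose joint activity lies on a torus (Gardner et al., 2022). A basic theoretical question is how much of this structure the computation requires.

Anonymous (2026) approach the question by treating path integration as sequential group composition (SGC), a task introduced by Marchetti et al. (2026). For finite groups of translations and rotations, they build an exact squared-ReLU RNN from irreducible representations (irreps). Its neurons are driven by rotated plane waves, and their superposition resembles grid-cell tuning. This shows that plane waves are sufficient. Whether they are necessary is left open, as are the extensions to continuous rigid motions and to the restricted movements of real animals.

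Necessity is well understood when each movement acts on the population by a matrix, because representation theory then applies directly (Gao et al., 2021; Dorrell et al., 2023). A rectified RNN is different. Its active neurons change from place to place, so it might piece together unrelated local solutions into an arbitrary firing map.

We show that it cannot. For exact one-layer rectified networks with bounded rates and a drive continuous at rest, we obtain the following results:

1. Integrating short steps forces the code to be a sum of at most $2H$ plane waves. For arbitrary steps, a bounded drive and finitely many headings, the waves are periodic and the geometry is toroidal (Section 3).
2. Under the latter assumptions, three or six planar headings force a frequency group made of hexagonal lattices (Section 4).
3. In 3D, under the same assumptions, almost every wavevector generates a nine-dimensional module with no spatial period when the headings are tetrahedral or octahedral (Section 5).
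4. With continuous heading, the code carries no information about position. A second layer removes this obstruction for bounded steps (Section 6).

## 2 Path Integration in Continuous Space

**Navigation group.** Let $d\ge2$, let $B$ be a closed subgroup of $\mathrm{SO}(d)$, and let $G=\mathbb R^d\rtimes B$. A state $(\tau,R)$ and an egocentric movement $(s,Q)$ compose as

$$(\tau,R)(s,Q)=(\tau+Rs,\;RQ).$$

We abbreviate the translation $(s,I)$ to $s$. The case $B=\{I\}$ describes navigation without heading, and $B=\mathrm{SO}(d)$ gives $\mathrm{SE}(d)$.

**Network.** Let $c:G\to\mathbb R^n$ be an allocentric code, with $n$ arbitrary. Let $v(m)\in\mathbb R^H$ be the drive produced by a movement $m$, including biases. We study the architecture of Anonymous (2026),

$$h^{(1)}=\sigma\big(Uc(g_0)+v(g_1)\big),\qquad h^{(t)}=\sigma\big(W_{\rm mix}h^{(t-1)}+v(g_t)\big),\qquad y^{(t)}=Wh^{(t)}.$$

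Neuron $i$ has activation $\sigma_i(z)=z_+^{k_i}$, where $z_+=\max\{0,z\}$ and $k_i\in\{1,2\}$. This also covers the ReLU architecture used in task-driven models (Sorscher et al., 2023).

Suppose the network outputs $c(g_0\cdots g_t)$ for every initial state and all movements in a set $\mathcal M$. Its first step then gives

$$c(gm)=\Phi\big(c(g),v(m)\big),\qquad \Phi(x,v):=W\sigma(Ux+v),\qquad g\in G,\ m\in\mathcal M. \tag{1}$$

Conversely, (1) and $W_{\rm mix}=UW$ give exactness at all times.

**Definition 2.1.** A *short-step integrator* is a solution of (1) in which $c$ is bounded, $\mathcal M$ is a neighborhood of the identity, and $v$ is continuous at the identity. It is a *full integrator* if, in addition, $\mathcal M=G$ and $v$ is bounded.

A full integrator solves the SGC task on $G$. A short-step integrator needs to handle only movements below some threshold, which may be as small as we like. Periodic arenas are included, by viewing their codes as periodic functions on $\mathbb R^d$. Since $\Phi$ is Lipschitz on bounded sets, both kinds of integrator satisfy

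$$\sup_{g\in G}|c(gm)-c(g)|\longrightarrow0\qquad\text{as }m\to1. \tag{2}$$

## 3 Every Exact Solution Is a Superposition of Plane Waves

A *plane wave*, or *band*, along a unit vector $\xi$ is a function $y\mapsto b(\xi\cdot y)$ whose profile $b$ is bounded and uniformly continuous.

**Theorem 3.1 (Short steps force plane waves).** *For every short-step integrator of width $H$, there are unit vectors $\xi_1,\dots,\xi_J$ with $J\le2H$, and bounded uniformly continuous profiles $b_{R,j}:\mathbb R\to\mathbb R^n$, such that*

$$c(\tau,R)=\sum_{j=1}^{J}b_{R,j}(R\xi_j\cdot\tau)\qquad\text{for all }(\tau,R)\in G. \tag{3}$$

*If $c(\cdot,R)$ is periodic under a full-rank lattice, its profiles can be chosen periodic.*

See Appendices A and B for the proof, which has two main ideas.

*1. Between thresholds, the code is an exponential polynomial.* Where no neuron changes sign, the updated code is a finite sum of products of a function of position and a function of movement. This is a classical functional equation.

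*2. Thresholds can only create flat creases.* Any point at which the code fails to be analytic can be reached from many starting positions. Some neuron must cross threshold on arrival from each of them. Because position and movement enter additively, that neuron's input must depend on a single spatial coordinate. Each crease therefore extends to an entire hyperplane, and different crease directions need different neurons.

Every hidden neuron thus rectifies a sum of plane waves, offset by its movement input. The bound on $J$ is sharp up to a constant. Four squared-ReLU neurons multiply two real numbers, so $16J$ neurons can update $J$ complex exponentials in any chosen directions.

The conclusion survives small errors in the following qualitative sense.

**Corollary 3.2.** *Take $G=\mathbb R^d$, and fix $n,H$ and $\delta,A,\ell,\varepsilon>0$. There is $\eta>0$ with the following property. Suppose that $\|U\|$, $\|W\|$, $\|c\|_\infty$, $\|v\|_\infty$ and the Lipschitz constant of $v$ are at most $A$. If (1) holds within error $\eta$ for all $g$ and all steps $|s|<\delta$, then on every ball of radius $\ell$ the code is within $\varepsilon$ of a sum of $2H$ plane waves.*

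**From bands to modules.** For the full SGC task, periodicity follows even in an unbounded arena. Let $E$ be the closure of $\{v(s):s\in\mathbb R^d\}$, the set of translation drives, and let $\dim E$ be its Hausdorff dimension.

**Theorem 3.3 (Arbitrary steps force periodic waves).** *Let $B$ be finite. For every full integrator of width $H$, there are wavevectors $\omega_1,\dots,\omega_J$ with $J\le2H$, and continuous $2\pi$-periodic profiles $p_{R,j}$, such that*

$$c(\tau,R)=c_0(R)+\sum_{j=1}^{J}p_{R,j}(R\omega_j\cdot\tau). \tag{4}$$

*The wavevectors can be chosen so that the frequency group $\Lambda=\sum_j\mathbb Z\omega_j$ is invariant under $B$ and has rank $r\le\dim E\le H$. The closure of $c(G)$ is a union of at most $|B|$ tori of dimension at most $r$.*

See Appendix C for the proof. An irrep of $G$ is built from one orbit $\{e^{\mathrm iR\omega\cdot\tau}:R\in B\}$. Equation (4) says that every solution uses finitely many such orbits and their harmonics.

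Every finitely generated $B$-invariant group $\Lambda\subset\mathbb R^d$ occurs. Take a finite invariant generating set and put $c_\omega(\tau,R)=e^{\mathrm iR\omega\cdot\tau}$. The movement $(s,Q)$ replaces $c_\omega$ by $e^{\mathrm iQ\omega\cdot s}c_{Q\omega}$. This update is bilinear in the code and a bounded drive, so squared ReLUs implement it as in Anonymous (2026).

## 4 Hexagonal Modules in 2D Navigation

In the plane, the invariance of $\Lambda$ becomes an arithmetic constraint. Let $\varphi$ denote Euler's totient function.

**Corollary 4.1.** *Consider a full integrator on $\mathbb R^2\rtimes C_m$, $m\ge3$, whose code depends on position.*

1. *The rank $r$ is a positive multiple of $\varphi(m)$. In particular, $\varphi(m)\le H$.*
2. *For $m\in\{3,6\}$, the group $\Lambda$ is a direct sum of $r/2$ hexagonal lattices. For $m=4$, it is a direct sum of $r/2$ square lattices.*
3. *If $\dim E<4$, then $m\in\{3,4,6\}$, and the whole code is periodic under one hexagonal lattice ($m=3,6$) or one square lattice ($m=4$).*

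*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and set $\zeta=e^{2\pi\mathrm i/m}$. Then $\Lambda$ is a nonzero, finitely generated, torsion-free $\mathbb Z[\zeta]$-module. Its rational span is a vector space over $\mathbb Q(\zeta)$, which proves part 1.

For $m\in\{3,4,6\}$, the ring $\mathbb Z[\zeta]$ is a principal ideal domain. Hence $\Lambda=\bigoplus_l z_l\,\mathbb Z[\zeta]$, which proves part 2.

Since $\varphi(m)$ is even, $r<4$ forces $r=\varphi(m)=2$. Then $\Lambda$ is a single lattice, and (4) is periodic under its reciprocal lattice. ∎

Among integrators whose translation drive is two-dimensional, like the translations themselves, the finest heading resolution is therefore six, and it requires hexagonal periodicity. The corollary constrains frequencies and leaves amplitudes free, so individual neurons may be band-like or grid-like.

## 5 Aperiodic Modules in 3D Navigation

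Call the group $\Lambda_\omega$ generated by the orbit $B\omega$ the *module* of $\omega$. By Theorem 3.3, a frequency group that contains $\omega$ contains its whole module. For $B=C_6$, every nonzero module is a lattice. In three dimensions this is exceptional.

**Corollary 5.1.** *Let $B$ be the rotation group of the tetrahedron or octahedron, realized by signed permutation matrices. Let $q$ be the dimension over $\mathbb Q$ of the span of the coordinates of $\omega\in\mathbb R^3$. Then $\Lambda_\omega$ has rank $3q$. If $q\ge2$, the waves in the orbit of $\omega$ have no common nonzero period. For almost every $\omega$, the rank is nine, so a full integrator with $\omega\in\Lambda$ has $\dim E\ge9$.*

*Proof.* Let $\Gamma\subset\mathbb R$ be the group generated by the coordinates of $\omega$. The integer span of $B$ contains $I+\mathrm{diag}(1,-1,-1)$ and its products with cyclic permutations on either side. It therefore contains twice every matrix unit, and

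$$(2\Gamma)^3\subset\Lambda_\omega\subset\Gamma^3.$$

This gives the rank. If $q\ge2$, then $\Lambda_\omega$ is dense in $\mathbb R^3$, which excludes a common period. Almost every $\omega$ has $q=3$. ∎

Such a module has one fundamental wavelength but no lattice. This is qualitatively compatible with the absence of global lattices in volumetric recordings (Ginosar et al., 2021; Grieves et al., 2021), although we make no comparison with data.

## 6 Continuous Heading Requires a Second Layer

Anonymous (2026) suggest reaching $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$ through a finite spectral code. For exact integration with bounded rates in their architecture, no choice of code achieves this.

**Theorem 6.1.** *Let $G=\mathrm{SE}(d)$ with $d\ge2$.*

1. *In every short-step integrator, of any width, $c(\tau,R)$ is independent of $\tau$.*
2. *For any $\omega_1,\dots,\omega_J\in\mathbb R^d$, there is an update with two hidden layers and $O(d^3+J)$ ReLU and squared-ReLU neurons that is exact for all movements $(s,Q)$ with $|s|\max_j|\omega_j|\le1$. Its code is bounded and continuous, and it determines $R$ and every phase $\omega_j\cdot\tau$ modulo $4$.*

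See Appendix D for the proof. The obstruction is visible in (3), where the wave directions turn with the animal. A slight turn rotates every wave, which changes the code substantially somewhere. This contradicts (2) unless the waves sum to a constant.

With two layers, the first can convert the movement into allocentric coordinates and the second can advance the phases. Two is therefore the minimal depth for exact short-step egocentric integration of position with bounded rates and these activations.

## 7 Discussion

**Relationship to existing models.** *Mechanistic models* based on oscillatory interference build grids out of bands (Burgess et al., 2007), and band-like cells have been recorded (Krupic et al., 2012). Theorem 3.1 derives such a decomposition from exactness.

*Normative models* often assume a movement-dependent linear update (Gao et al., 2021; Dorrell et al., 2023), as reviewed by Dorrell & Whittington (2026). Issa & Zhang (2012) give commutativity conditions for exact integration. Xu et al. (2022) obtain toroidal geometry for nonlinear updates from the classification of compact connected Abelian Lie groups. In our setting compactness and the Lie property are proved, and the form of the tuning is determined as well.

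*Task-driven theory* shows that quadratic networks on finite groups select irreps through margin maximization or training (Morwani et al., 2024; Marchetti et al., 2026; He et al., 2026). Our results apply to all exact solutions, however they were found. We know of no earlier structure theorem of this kind for rectified RNNs.

Several of our tools are classical. The finite-rank functional equation goes back to Levi-Civita (1913), and the compactness argument to Bochner (1927). Difference operators and invariant means are standard in the study of ridge functions and functional equations (Székelyhidi, 1991; Pinkus, 2015). Creases of a shallow ReLU network with *affine* preactivations are known to be whole hyperplanes (He et al., 2020). Our preactivations are unknown nonlinear functions of position and movement, so flatness has to be derived.

**Limitations and extensions.** The proofs use a continuum of movements and an unbounded or periodic arena. They do not cover walled arenas, sigmoidal neurons or continuous-time dynamics. For short steps in an unbounded arena, we prove the band decomposition but not periodicity. We do not explain why the three waves of a biological grid cell have similar amplitudes. Corollary 3.2 gives no explicit error threshold, and a quantitative version would be needed to apply it to trained networks.

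**Conclusion.** In a one-layer rectified circuit with bounded rates, exact path integration in continuous space already forces plane waves. The same rigidity prevents such a circuit from combining spatial tuning with a continuous heading.

## References

Anonymous. A group-theoretic perspective on path integration and the origin of grid cells. Under review, 2026. See also arXiv:2612.09372.

S. Bochner. Beiträge zur Theorie der fastperiodischen Funktionen I. *Mathematische Annalen*, 96, 1927.

N. Burgess, C. Barry, and J. O'Keefe. An oscillatory interference model of grid cell firing. *Hippocampus*, 17, 2007.

W. Dorrell, P. Latham, T. Behrens, and J. Whittington. Actionable neural representations: Grid cells from minimal constraints. *ICLR*, 2023.

W. Dorrell and J. Whittington. If grid cells are the answer, what is the question? A review of normative grid cell theory. arXiv:2601.12424, 2026.

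R. Gao, J. Xie, X.-X. Wei, S.-C. Zhu, and Y. N. Wu. On path integration of grid cells: Group representation and isotropic scaling. *NeurIPS*, 2021.

R. Gardner et al. Toroidal topology of population activity in grid cells. *Nature*, 602, 2022.

G. Ginosar et al. Locally ordered representation of 3D space in the entorhinal cortex. *Nature*, 596, 2021.

R. Grieves et al. Irregular distribution of grid cell firing fields in rats exploring a 3D volumetric space. *Nature Neuroscience*, 24, 2021.

T. Hafting et al. Microstructure of a spatial map in the entorhinal cortex. *Nature*, 436, 2005.

J. He, L. Li, J. Xu, and C. Zheng. ReLU deep neural networks and linear finite elements. *Journal of Computational Mathematics*, 38, 2020.

J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.

J. Issa and K. Zhang. Universal conditions for exact path integration in neural systems. *PNAS*, 109, 2012.

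J. Krupic, N. Burgess, and J. O'Keefe. Neural representations of location composed of spatially periodic bands. *Science*, 337, 2012.

T. Levi-Civita. Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. *Rendiconti della R. Accademia dei Lincei*, 22, 1913.

G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, and N. Miolane. Sequential group composition: A window into the mechanics of deep learning. arXiv:2602.03655, 2026.

D. Morwani et al. Feature emergence via margin maximization: Case studies in algebraic tasks. *ICLR*, 2024.

A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

B. Sorscher et al. A unified theory for the computational and mechanistic origins of grid cells. *Neuron*, 111, 2023.

L. Székelyhidi. *Convolution Type Functional Equations on Topological Abelian Groups*. World Scientific, 1991.

D. Xu, R. Gao, W.-H. Zhang, X.-X. Wei, and Y. N. Wu. Conformal isometry of Lie group representation in recurrent network of grid cells. arXiv:2210.02684, 2022.

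## A The Code Between Thresholds

Fix $U$, $W$, $\delta>0$ and a function $v$ on $\{|s|<\delta\}\subset\mathbb R^d$, with $d\ge2$. Let $w_i$ be the columns of $W$. A *solution* is a continuous $f:\mathbb R^d\to\mathbb R^n$ such that, with $u=Uf$,

$$f(x+s)=\sum_{i=1}^Hw_i\,\sigma_i\big(u_i(x)+v_i(s)\big)\qquad(x\in\mathbb R^d,\ |s|<\delta). \tag{5}$$

We assume no regularity of $v$ here, because Appendix C needs this generality.

An *exponential polynomial* is a finite sum $\sum_\lambda P_\lambda(x)e^{\lambda\cdot x}$ with nonzero polynomials $P_\lambda$ and distinct *exponents* $\lambda\in\mathbb C^d$. We use three standard facts:

- Its translates span a finite-dimensional space, which is already spanned by the translates from any nonempty open set.
- In the scalar case, the complex span of the translates contains $e^{\lambda\cdot x}$ for each exponent $\lambda$.
- If it is bounded on $\mathbb R^d$, it is a trigonometric polynomial.

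**Lemma A.1 (Finite-rank patches).** *Let $f$ be a solution, $A$ a nonempty open set, and $S_0$ a nonmeager set of allowed steps. There are a nonempty open $A'\subset A$, a nonmeager $S_1\subset S_0$ and a set of neurons $\mathcal I$ such that*

$$f(x+s)=\sum_{i\in\mathcal I}w_i\big(u_i(x)+v_i(s)\big)^{k_i}\qquad(x\in A',\ s\in S_1). \tag{6}$$

*Moreover, there is a nonempty open $S'\subset\overline{S_1}$ such that the functions $f(\cdot+s)|_{A'}$, $s\in S'$, span a finite-dimensional space. The same holds with $\mathbb R^d$ replaced by a compact metrizable Abelian group.*

*Proof.* Fix $s\in S_0$. Shrinking $A$ once for each neuron gives an open set on which each $u_i+v_i(s)$ is everywhere nonnegative or everywhere negative. Choose this set from a countable base.

There are countably many pairs of a basic set and a sign pattern, so one pair is chosen for a nonmeager set $S_1$. This gives (6).

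For $s\in S_1$, each coordinate of $f(\cdot+s)|_{A'}$ lies in the span of $1,u_i,u_i^2$ $(1\le i\le H)$. By continuity of $f$, this remains true for $s\in\overline{S_1}$, which has nonempty interior. ∎

Let $\Omega_f$ be the open set of points near which $f$ is real analytic.

**Lemma A.2.** *For every solution $f$, the set $\Omega_f$ is dense, and $f$ is an exponential polynomial on every ball contained in it. Over all solutions and all such balls, at most $2H$ distinct nonzero exponents occur.*

*Proof.* Apply Lemma A.1 with $A$ a small ball about any point and $S_0$ a small ball about $0$. We may take $S'$ to be a ball. For a coordinate $\phi$ of $f$, write

$$\phi(x+s)=\sum_j\alpha_j(x)\beta_j(s)\qquad\text{on }A'\times S',$$

with the $\alpha_j$ continuous and linearly independent. Choose test functions $\psi_j\in C_c^\infty(A')$ dual to the $\alpha_j$. Then $\beta_j(s)=\int\phi(x+s)\psi_j(x)\,dx$ is smooth, and

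$$\partial_l\beta_j(s)=-\int\phi(x+s)\,\partial_l\psi_j(x)\,dx$$

is again in the span of the $\beta$'s. The commuting operators $\partial_l$ thus preserve this span. Its decomposition into joint generalized eigenspaces shows that its elements are exponential polynomials. Hence $f$ is an exponential polynomial on $x+S'$ for $x\in A'$. Density follows, and the identity theorem gives the statement about balls.

Now suppose that distinct nonzero exponents $\lambda_1,\dots,\lambda_{2H+1}$ occur. Say $\lambda_j$ belongs to a coordinate $\phi_j$ of a solution, on a ball $V_j$. Choose balls $A_j$, and a ball $S_0$ about $0$, with $A_j+S_0\subset V_j$. Applying Lemma A.1 successively gives open sets $A_j'$ and one nonmeager set $S_1$ for which all the corresponding identities (6) hold.

On $S_0$, the function $e^{\lambda_j\cdot s}$ is a linear combination of translates $\phi_j(x+s)$ with $x\in A_j'$. By (6), its restriction to $S_1$ lies in the span of $1,v_i,v_i^2$, which has dimension at most $2H+1$. But the $2H+2$ functions $1,e^{\lambda_j\cdot s}$ are linearly independent on $S_1$, because $\overline{S_1}$ has interior. This is a contradiction. ∎

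## B The Code Across Thresholds

Choose one unit vector on each line through the origin, and call these vectors *directions*. Write $\mathcal H^{d-1}$ for $(d-1)$-dimensional Hausdorff measure. We use two standard facts.

First, the zero set of a nonzero real analytic function on $\mathbb R^d$ lies in countably many smooth hypersurfaces. It is therefore Lebesgue null, and $\mathcal H^{d-1}$ is $\sigma$-finite on it.

Second, a relatively closed $\mathcal H^{d-1}$-null set does not disconnect a ball. Indeed, its radial projection from any point outside it is null, so any two such points can be joined by segments through almost every third point.

### B.1 Creases are hyperplanes

Fix a solution $f$ and a point $p$. By Lemma A.2, there is a ball $S$ of allowed steps with $p-\overline S\subset\Omega_f$. Let $a_i$ be the exponential polynomial that agrees with $u_i$ near $p-\overline S$. Call neuron $i$:

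- *constant* if $a_i$ is constant;
- *flat along $\xi$* if $a_i$ is a nonconstant function of $\xi\cdot x$;
- *curved* otherwise.

**Lemma B.1.** *Near $p$,*

$$f(y)=F_p(y)+\sum_\xi\mathbf 1\{\xi\cdot y>\xi\cdot p\}\,\kappa_{p,\xi}(\xi\cdot y), \tag{7}$$

*where $F_p$ is analytic on $\mathbb R^d$, each $\kappa_{p,\xi}$ is analytic on $\mathbb R$, and only finitely many $\kappa_{p,\xi}$ are nonzero. They are determined by $f$ and $p$. If $\kappa_{p,\xi}\ne0$, then for almost every $s\in S$ some neuron $i$ that is flat along $\xi$ satisfies*

$$v_i(s)=-a_i(p-s). \tag{8}$$

*Proof.* On a small ball $V$ about $p$, equation (5) gives, for every $s\in S$,

$$f(y)=\sum_iw_i\,\sigma_i\big(a_i(y-s)+v_i(s)\big). \tag{9}$$

We compare two instances of this formula.

*A reference step.* Fix $s_0\in S$. Let $Z$ be the union of the zero sets of the nonconstant functions $a_i(\cdot-s_0)+v_i(s_0)$, together with the hyperplanes $p+\xi^\perp$ for all directions $\xi$ of flat neurons. Then $f$ is analytic on $V\setminus Z$, and $\mathcal H^{d-1}$ is $\sigma$-finite on the closed set $Z$.

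*A generic step.* Define the closed set

$$Z_s=\bigcup_{i\text{ curved}}\{y:a_i(y-s)=a_i(p-s)\}.$$

The periods of a curved $a_i$ form a closed subgroup of $\mathbb R^d$ of dimension at most $d-2$, which is $\mathcal H^{d-1}$-null. If $y-p$ is not a period, then $a_i(y-s)=a_i(p-s)$ holds only for a Lebesgue null set of $s$. Fubini's theorem on $Z\times S$ therefore gives

$$\mathcal H^{d-1}(Z\cap Z_s)=0\qquad\text{for almost every }s\in S.$$

Fix such an $s$ and use it in (9). Shrink $V$ so that every preactivation that is nonzero at $p$ keeps its sign on $V$. A nonconstant analytic function of one variable has isolated zeros. We may thus also assume that a preactivation that is flat along $\xi$ has no zeros in $V$ outside $p+\xi^\perp$.

*Curved neurons create no crease.* Let $C$ be the sum of the curved terms in (9). A curved preactivation that vanishes at $p$ equals $a_i(y-s)-a_i(p-s)$, so $C$ is analytic on $V\setminus Z_s$. It is also analytic on $V\setminus Z$, being $f$ minus the flat and constant terms.

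Hence $C$ is analytic on $V\setminus(Z\cap Z_s)$, which is connected and dense in $V$. On some open subset all its preactivations have fixed signs, and there $C$ agrees with a function analytic on $\mathbb R^d$. By the identity theorem and continuity, the two agree throughout $V$.

*Flat neurons.* On each side of $p+\xi^\perp$, a term that is flat along $\xi$ equals an analytic function of $\xi\cdot y$. The two functions can differ only if the preactivation vanishes at $p$, which is condition (8). Collecting terms gives (7).

At points near $p$ that lie on $p+\xi^\perp$ and on none of the other hyperplanes, $\kappa_{p,\xi}(\xi\cdot y)$ is the difference between the analytic expressions for $f$ on the two sides. This proves uniqueness. The derivation applies to almost every $s\in S$, so the last assertion follows. ∎

Formula (7) also gives the local form at every point $p'$ near $p$. By uniqueness, $\kappa_{p',\xi}=\kappa_{p,\xi}$ if $p'\in p+\xi^\perp$, and $\kappa_{p',\xi}=0$ otherwise. Thus $\kappa_{p,\xi}$ is locally constant along the hyperplane $p+\xi^\perp$, and hence constant along it. Call the hyperplane a *crease* if this function is nonzero. The creases of $f$ form a locally finite family.

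**Lemma B.2.** *Over all solutions, creases have at most $H$ distinct directions.*

*Proof.* Suppose that solutions $f^{(j)}$ have creases through points $p_j$ with $H+1$ distinct directions $\xi_j$. The sets $p_j-\Omega_{f^{(j)}}$ are open and dense, so one ball $S$ serves in Lemma B.1 for all $j$.

For almost every $s\in S$, each $j$ has a neuron satisfying (8). Two indices $j\ne j'$ must share a neuron $i$. Then

$$a_i^{(j)}(p_j-s)=a_i^{(j')}(p_{j'}-s),$$

where the two sides are nonconstant analytic functions of $\xi_j\cdot s$ and $\xi_{j'}\cdot s$, respectively. Such an equation is not an identity, so it holds only on a null set. Finitely many null sets cannot cover almost all of $S$. ∎

### B.2 The global decomposition

Write $L_hf(y)=f(y+h)$. For each direction $\xi$, fix an invariant mean on the bounded functions on the Abelian group $\xi^\perp$, and define

$$M_\xi f(y)=\operatorname*{mean}_{h\in\xi^\perp}f(y+h).$$

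This operator commutes with translations and does not increase the supremum norm. It maps bounded uniformly continuous functions to bands along $\xi$, and it fixes those bands.

**Proposition B.3.** *There are at most $2H$ directions such that every bounded uniformly continuous solution is a sum of bands along them.*

*Proof.* Let $\xi_1,\dots,\xi_N$ be the crease directions, so that $N\le H$. Let $\mathcal T$ be the finite-dimensional space of $\mathbb R^n$-valued trigonometric polynomials whose nonzero exponents are among those of Lemma A.2. Its nonzero frequencies form at most $H$ pairs $\pm\omega$.

Fix a bounded uniformly continuous solution $f$ and a point $y_0\in\Omega_f$. Denote the jump function of a crease $\{\xi_j\cdot y=t\}$ by $\kappa_{j,t}$, and set

$$\beta_j(z)=\sum_t\big(\mathbf 1\{z>t\}-\mathbf 1\{\xi_j\cdot y_0>t\}\big)\,\kappa_{j,t}(z).$$

The sum is locally finite. By (7), the function

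$$P(y)=f(y)-\sum_j\beta_j(\xi_j\cdot y)$$

is analytic everywhere. It equals $f$ near $y_0$, so it is an exponential polynomial whose nonzero exponents are among those of Lemma A.2.

The individual terms $P$ and $\beta_j$ may be unbounded, so we now regroup them. For any $h_j\in\xi_j^\perp$,

$$\prod_{j=1}^N(I-L_{h_j})f=\prod_{j=1}^N(I-L_{h_j})P.$$

The left side is bounded, so this function belongs to $\mathcal T$. A mean of a bounded family in $\mathcal T$ remains in $\mathcal T$. Put $f_0=f$ and $f_j=(I-M_{\xi_j})f_{j-1}$. Taking means over $h_1,\dots,h_N$ in turn gives $f_N\in\mathcal T$. Therefore

$$f=f_N+\sum_{j=1}^NM_{\xi_j}f_{j-1}$$

is a sum of bands along the crease directions and the frequency directions of $\mathcal T$. ∎

**Lemma B.4.** *Let $f$ be $\mathbb Z^d$-periodic and a sum of bands along distinct directions $\xi_j$. For each line $\mathbb R\xi_j$ that contains a nonzero integer vector, let $\chi_j$ be a primitive one. Then $f$ is a constant plus a sum of terms $p_j(2\pi\chi_j\cdot y)$, with $p_j$ continuous and $2\pi$-periodic.*

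*Proof.* We have $\prod_j(I-L_{h_j})f=0$ whenever $h_j\perp\xi_j$. If $k\in\mathbb Z^d$ lies on none of the lines, we can choose every $h_j$ with $k\cdot h_j\notin\mathbb Z$. Hence $\widehat f(k)=0$. Averaging $f-\widehat f(0)$ over the kernel of the character $e^{2\pi\mathrm i\chi_j\cdot y}$ isolates the Fourier coefficients on the $j$th line, and gives the required continuous term. ∎

**Proof of Theorem 3.1.** For $R\in B$, put $f_R(y)=c(Ry,R)$. By (1) and (2), these are bounded uniformly continuous solutions of (5), all with the same drive. Proposition B.3, evaluated at $y=R^{-1}\tau$, gives (3). The periodic case follows from Lemma B.4 after a linear change of coordinates. ∎

**Proof of Corollary 3.2.** Otherwise there are counterexamples $c_k$ with errors $\eta_k\to0$. Translate their exceptional balls to the origin. For a constant $L$ independent of $k$,

$$|c_k(x+s)-c_k(x)|\le L|s|+2\eta_k\qquad(|s|<\delta).$$

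The Arzelà–Ascoli argument gives a subsequence along which the weights and drives converge and $c_k$ converges locally uniformly. The limit is a bounded Lipschitz solution of (5). By Proposition B.3 it is a sum of $2H$ bands, which is a contradiction. ∎

## C Arbitrary Movements: Proof of Theorem 3.3

**Step 1: a compact group of updates.** Let $X$ be the closure of $c(G)$, and let $T_g=\Phi(\cdot,v(g))|_X$. By (1) and continuity, these maps preserve $X$ and satisfy $T_{g'}\circ T_g=T_{gg'}$ and $T_1=\mathrm{id}$. They share a Lipschitz constant because $X$ and $v$ are bounded.

By Arzelà–Ascoli, the uniform closure $K$ of $\{T_s:s\in\mathbb R^d\}$ is a compact metrizable Abelian group of homeomorphisms of $X$. We write it additively. By (2), the map $s\mapsto T_s$ is continuous, so $K$ is connected. The map $v'\mapsto\Phi(\cdot,v')|_X$ sends $E$ onto $K$. Choose a drive $v_t\in E$ for each $t\in K$.

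For $R\in B$, define $f_R(t)=t\big(c(0,R)\big)$. This continuous function satisfies (5) on $K$, with drive $t\mapsto v_t$. The orbits $f_R(K)$ are compact and together contain $c(G)$, so their union is $X$.

**Step 2: $K$ is a torus.** Apply Lemma A.1 to $f_R$, and pick $x_0\in A'$ and $s_0\in S'$. Every neighborhood of zero in $K$ contains the common kernel of finitely many characters. Choose such a kernel $N$ with $x_0+N\subset A'$ and $s_0+N\subset S'$.

On $N$, the translates of $t\mapsto f_R(x_0+s_0+t)$ span a finite-dimensional space. This function therefore involves only finitely many characters of $N$, and each extends to $K$. Together with the characters defining $N$, they form a finite set whose common kernel fixes the point $f_R(x_0+s_0)$. Since $K$ is Abelian, that kernel fixes the whole orbit $f_R(K)$.

Repeating this for each $R\in B$ gives finitely many characters whose common kernel fixes $X$, and is therefore trivial. Thus $K$ embeds in a finite-dimensional torus. Being connected, it is a torus $\mathbb R^r/\mathbb Z^r$. Each orbit $f_R(K)$ is a quotient of $K$, and hence a torus of dimension at most $r$.

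**Step 3: periodic waves.** Lift the functions $f_R$ to $\mathbb R^r$. For $r\ge2$, Proposition B.3 and Lemma B.4 apply in dimension $r$. They give $J\le2H$ characters of $K$, independent of $R$, such that each $f_R$ is a constant plus a sum of continuous functions of one character each. For $r\le1$ this is immediate.

The $j$th character takes the value $e^{\mathrm i\omega_j\cdot s}$ at $T_s$, for some $\omega_j\in\mathbb R^d$. Since $c(\tau,R)=f_R(T_{R^{-1}\tau})$, we obtain (4).

The common kernel of these characters fixes $X$, so they generate the dual group of $K$. The maps $T_s$ are dense in $K$, so this dual group is identified with $\Lambda$, which therefore has rank $r$. Conjugation by $T_{(0,R)}$ is a continuous automorphism of $K$ that sends $T_s$ to $T_{R^{-1}s}$. Hence $\Lambda$ is $B$-invariant.

**Step 4: the rank bound.** The metric $D(t,t')=\sup_{x\in X}|t(x)-t'(x)|$ on $K$ is translation invariant, and the surjection $E\to(K,D)$ is Lipschitz.

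For a small nonzero $y\in\mathbb R^r$, choose a positive integer $k$ with $1/8\le|ky|\le1/4$. By compactness, there is a constant $\gamma>0$ independent of $y$ such that

$$kD(0,y)\ge D(0,ky)\ge\gamma.$$

Hence $D(0,y)\ge4\gamma|y|$. It follows that $(K,D)$ has Hausdorff dimension at least $r$, and so $r\le\dim E\le H$. ∎

## D Continuous Heading: Proof of Theorem 6.1

### D.1 One layer is insufficient

Fix $R$, and put $f=c(\cdot,R)$ and $f_Q=c(\cdot,RQ)$. By Theorem 3.1, $f$ is a sum of bands along the $R\xi_j$, and $f_Q$ is a sum of bands along the $RQ\xi_j$.

Choose $Q$ so that no $Q\xi_j$ is parallel to any $\xi_l$. This excludes finitely many lower-dimensional submanifolds of $\mathrm{SO}(d)$, so $Q$ may be arbitrarily close to $I$. Set

$$\Pi=(I-M_{RQ\xi_J})\cdots(I-M_{RQ\xi_1}),\qquad\|\Pi\|\le2^J.$$

Each factor preserves the bands along any given direction, and the $j$th factor annihilates the bands along $RQ\xi_j$. Hence $\Pi f_Q=0$.

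If $b$ is a band along $\xi$ and $\xi'$ is not parallel to $\xi$, then $M_{\xi'}b$ is invariant under $\xi^\perp+\xi'^\perp=\mathbb R^d$. It is therefore constant. Hence $\Pi f$ differs from $f$ by a constant, and for all $\tau,\tau'$,

$$|f(\tau)-f(\tau')|\le2\,\|\Pi(f-f_Q)\|_\infty\le2^{J+1}\|f-f_Q\|_\infty.$$

By (2), the right side tends to zero as $Q\to I$. Thus $f$ is constant. ∎

### D.2 Two layers are sufficient

**Advancing one phase.** Let $\mathcal P$ be the four-dimensional space of continuous, $4$-periodic, piecewise linear functions with integer knots. Define $q_1,q_2\in\mathcal P$ by their values at $t=-1,0,1,2$:

$$q_1:\ (-1,0,1,1),\qquad q_2:\ (-1,-1,0,1).$$

Put $\Delta(t,a)=(q_1(t)+a)_+-(q_2(t)+a)_+$. Let $\Theta$ be an antiderivative of the indicator of $[0,1]+4\mathbb Z$. We claim that

$$\Theta(t+a)-\Theta(t)=\Delta(t,a)-\Delta(t,0)\qquad(t\in\mathbb R,\ |a|\le1). \tag{10}$$

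For $t\in[-1,2]$, both sides equal $(t+a)_+-t_+-(t+a-1)_++(t-1)_+$. For $t\in[2,3]$, we have $q_1=q_2$, and $\Theta$ is constant on $[1,4]$, so both sides vanish. Both sides are $4$-periodic in $t$, which proves (10).

If $p\in\mathcal P$ has slope $\mu_l$ on $[l,l+1]$, then $p$ is a constant plus $\sum_{l=0}^3\mu_l\,\Theta(\cdot-l)$. Consequently,

$$p(t+a)=p(t)+\sum_{l=0}^3\mu_l\big[\Delta(t-l,a)-\Delta(t-l,0)\big]. \tag{11}$$

Let $\mathbf p(t)\in\mathbb R^4$ list the hat functions that form a basis of $\mathcal P$. This vector determines $t$ modulo $4$. Integer translates of $q_1$ and $q_2$ lie in $\mathcal P$, so they are linear functions of $\mathbf p(t)$. Equation (11) therefore computes $\mathbf p(t+a)$ from $(\mathbf p(t),a)$ with one ReLU layer of constant width.

**The circuit.** Use the bounded continuous code

$$c(\tau,R)=\big(R,\ \mathbf p(\omega_1\cdot\tau),\dots,\mathbf p(\omega_J\cdot\tau)\big),$$

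and supply the entries of $(s,Q)$ as the movement input.

The first layer forms the products in $RQ$ and $Rs$ with $O(d^3)$ squared ReLUs, using $z^2=z_+^2+(-z)_+^2$ and $4xy=(x+y)^2-(x-y)^2$. It copies the vectors $\mathbf p(\omega_j\cdot\tau)$ with ReLUs.

The increments $a_j=\omega_j\cdot Rs$ are linear in the outputs of this layer, and they satisfy $|a_j|\le1$. The second layer copies $RQ$ with pairs of ReLUs and applies (11) to each phase. Its linear readout is exactly $c(\tau+Rs,RQ)$, so the update is exact along trajectories of every length. ∎
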